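# Exact Approximation Thresholds for Counterfactual Explanations in Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation (CE) is a change to the data of an optimization problem after which a favored solution is optimal. Engelhardt, Kurtz, Birbil and Ralphs proved that deciding whether a CE exists is $\Sigma_2^p$-complete for binary programs with one mutable constraint. We strengthen this theorem in two ways. First, one mutable *coefficient* suffices, for every nontrivial favored property of a fixed number of variables. The cheapest CE is then hard to approximate within an almost exponential factor, even when a CE is supplied. Second, hardness persists when all restrictions on the changes are removed, and in this setting we determine the exact approximation threshold for polynomial-time algorithms with an NP oracle. Under the $\ell_1$-distance the threshold is given by explicit linear programs. It equals $2k$ if $k$ items are required, $k+1$ if $k$ items are forbidden, and $2$ if at least one of $k$ items is required. We also find the threshold when only the objective is mutable, and the optimal exponent for every other $\ell_r$-distance. All lower bounds hold for knapsack cover problems with positive data.

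**Keywords:** counterfactual explanations, integer optimization, polynomial hierarchy, approximation thresholds

## 1 Introduction

Integer programs decide which projects are funded, which sites are opened and which requests are served. Someone whose project was rejected may ask how different the data would have had to be for it to be selected. An answer to this question is a counterfactual explanation (CE), and it is informative only if the change is small. Since the operator of the model already has an integer programming solver, it is natural to ask how small a CE one can find with polynomially many solver calls.

CEs with a mutable objective were studied by Korikov, Shleyfman and Beck [KSB21]. Kurtz, Birbil and den Hertog [KBH24] distinguished weak CEs, after which some optimal solution is favored, from strong CEs, after which all are. Our starting point is the theorem of Engelhardt, Kurtz, Birbil and Ralphs [EKBR25, Theorems 2 and 5] that existence is $\Sigma_2^p$-complete for both notions, even for binary variables and one mutable constraint. In their reduction all $n$ weights are mutable, a cardinality constraint couples the changes, and the favored set depends on all variables. The inapproximability they deduce comes from the difficulty of finding any CE, so it does not address instances in which one is readily available. Goerigk, Kurtz and Merten [GKM26] have since developed a heuristic for the problem.

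The closest other results come from inverse and bilevel optimization. Grüne et al. [GHJ+26], extending work of Johannes and Orlin, prove $\Sigma_2^p$-completeness for many partial inverse problems, including knapsack. There the objective is mutable within given bounds, and the hard question is again feasibility. Bilevel problems with one integer leader variable are known to be $\Sigma_2^p$-complete by Caprara et al. [CCLW14] and by Sugishita and Carvalho [SC26, Proposition 8]. Our Theorem 1 borrows their device of letting a single integer carry the existential choice. We are not aware of earlier matching approximation bounds for CEs of integer programs.

Let the favored solutions be those whose first $k$ entries form a pattern from a fixed nonempty set $P\subsetneq\{0,1\}^k$. We prove the following for both weak and strong CEs.

- **One mutable number.** For every $P$, existence is $\Sigma_2^p$-complete when a single weight, or only the right-hand side, ranges over an interval. Given a CE, it is $\Sigma_2^p$-hard to approximate the cheapest one within $2^{L^{1-\varepsilon}}$, where $L$ is the input length (Theorem 1).
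- **Exact thresholds.** Suppose that the constraint data, or all data, may change freely at $\ell_1$-cost. For every $P$ we give a number $\rho(P)$ such that factor $\rho(P)-\varepsilon$ is $\Sigma_2^p$-hard, while factor $\rho(P)+\varepsilon$ is achievable in polynomial time with an NP oracle. A number $\rho_0(P)$ plays the same role when only the objective is mutable. This is our main result (Theorems 2 and 5).
- **Other distances.** For the $\ell_r$-distance with $1<r\le\infty$, the best factor is $n^{1-1/r}$ up to a factor $n^{\varepsilon}$ (Theorems 3 and 5).
- **Fixed right-hand side.** If all weights may change freely but nothing else may, then factor $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard under $\ell_1$, already for two required items (Theorem 4).

## 2 Definitions

We use the framework of [EKBR25] with binary variables. The *present problem* is
$$
\min\{\hat c^\top x:\ \hat Ax\ge \hat b,\ x\in\mathcal X\}, \tag{1}
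$$
where all data are integral, $\hat A$ has $m$ rows, and $\mathcal X\subseteq\{0,1\}^n$ is given by immutable linear constraints. We call (1) a *cover instance* if $m=1$, $\mathcal X=\{0,1\}^n$ and all data are positive. In that case we write $\hat a$ for the vector of weights.

Fix $k\ge1$ and $\emptyset\ne P\subsetneq\{0,1\}^k$, and let $\bar P=\{0,1\}^k\setminus P$. The *pattern* of $x$ is $x_{[k]}=(x_1,\dots,x_k)$. The *favored solution space* is $\mathcal D=\{x:x_{[k]}\in P\}$, and we assume $\mathcal D\cap\mathcal X\neq\emptyset$. The *mutable parameter space* $\mathcal H$ is a set of integral triples $(c,A,b)$ containing the present one.

**Definition 1.** A triple $(c,A,b)\in\mathcal H$ is a *weak CE* if $\min\{c^\top x: Ax\ge b,\ x\in\mathcal X\}$ has an optimal solution in $\mathcal D$. It is a *strong CE* if, in addition, all optimal solutions lie in $\mathcal D$.

Thus a change that makes the problem infeasible is not a CE, in agreement with the algorithms of [EKBR25]. The two existence problems are called WCE-FEAS and SCE-FEAS. We identify a triple with its *change* $(e,d,\beta)=(c-\hat c,\,A-\hat A,\,b-\hat b)$. Its *cost* is the entrywise $\ell_1$-norm of the change, unless another norm is named.

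We write $\mathcal H^{c}$, $\mathcal H^{A}$, $\mathcal H^{Ab}$ and $\mathcal H^{cAb}$ for the spaces in which the indicated parameters take arbitrary integer values and the others are fixed. Remarks 2 and 3 cover bounded versions of these spaces.

To define the thresholds, put $\|f\|=\sum_{i\ge0}|f_i|$ for an affine function $f(y)=f_0+\sum_{i\ge1} f_iy_i$.

**Definition 2.** For $z\in P$ and $\theta\in\{0,1\}$, consider the linear programs
$$
\min\{\|f\|:\ f\text{ affine on }\mathbb R^k,\ f(z)\ge\theta,\ f(y)\le\theta-1\ \ \forall y\in\bar P\}, \tag{2}
$$
$$
\min\{\|w\|_1:\ w\in\mathbb R^k,\ w^\top(z-y)\ge1\ \ \forall y\in\bar P\}. \tag{3}
$$
Let $\rho(P)$ be the largest value of (2) over all $z$ and $\theta$. Let $\rho_0(P)$ be the largest value of (3) over all $z$.

The Hamming distance from $z$ is the affine function
$$
\operatorname{dist}_z(y)=\sum_{i:z_i=0}y_i+\sum_{i:z_i=1}(1-y_i),
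$$
and $\|\operatorname{dist}_z\|\le 2k$.

**Lemma 1.** *We have $1\le\rho_0(P)\le k$, $\ 2\le\rho(P)\le2k$, and $\rho_0(P)\le\rho(P)$.*

*Proof.* The function $\theta-\operatorname{dist}_z$ is feasible for (2) and has norm $k+\big|\theta-\|z\|_1\big|\le 2k$. Its linear part $2z-\mathbf 1$ is feasible for (3) and has norm $k$. The linear part of any solution of (2) is feasible for (3), and any solution of (3) has norm at least $1$. If $0\in P$, then $z=0$ and $\theta=1$ force $f_0\ge1$. If $0\in\bar P$, then $\theta=0$ forces $f_0\le-1$. Either way $\rho(P)\ge2$. ∎

**Example 1.** The three kinds of favored space in the knapsack experiments of [EKBR25] have the following values.

| Favored solutions contain | $\rho(P)$ | $\rho_0(P)$ |
|---|---|---|
| all of the $k$ items | $2k$ | $k$ |
| none of the $k$ items | $k+1$ | $k$ |
| at least one of the $k$ items | $2$ | $1$ |

In the first two rows $P=\{z\}$, and the upper bounds come from the proof of Lemma 1. For the lower bounds, use the $k$ neighbors of $z$ in the cube. In (3) they force $|w_i|\ge1$ for all $i$. For $z=\mathbf 1$ and $\theta=0$ they force $f_i\ge1+f(z)\geq 1$ for $i\ge1$, and hence $f_0=f(z)-\sum_{i\ge1} f_i\le-k$. For $z=0$ and $\theta=1$ we get $f_0\ge1$ and $f_i\le-1$ for $i\ge1$. In the third row, choose $i$ with $z_i=1$. Then $f(y)=y_i+\theta-1$ and its linear part match the lower bounds of Lemma 1.

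## 3 Complexity

We first record membership in $\Sigma_2^p$, which is immediate in our setting; compare [EKBR25, Theorems 1 and 4].

**Proposition 1.** *If $\mathcal H$ is a box, then WCE-FEAS and SCE-FEAS are in $\Sigma_2^p$.*

*Proof.* Guess $(c,A,b)\in\mathcal H$ and a feasible $x\in\mathcal D$. Check universally that every feasible $x'\notin\mathcal D$ has $c^\top x'\ge c^\top x$. For strong CEs use a strict inequality. ∎

All our reductions start from a 3-CNF formula $\varphi(u,v)$ with $u\in\{0,1\}^s$ and $s\ge1$. Call $u$ *blocking* if no $v$ satisfies $\varphi(u,v)$. Deciding whether a blocking $u$ exists is $\Sigma_2^p$-complete [Sto76, Wra76]. We identify $u$ with the integer $\sum_i2^{i-1}u_i\in[0,2^s)$.

We say that *factor $F$ is $\Sigma_2^p$-hard* if from $\varphi$ we can compute, in polynomial time, a number $\Delta_0>0$ and an instance possessing a strong CE such that:

- if a blocking $u$ exists, some strong CE costs at most $\Delta_0$;
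- otherwise every weak CE costs more than $F\Delta_0$.

A polynomial-time $F$-approximation with an NP oracle, for either type of CE, would then give $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$ and collapse the polynomial hierarchy.

### 3.1 Building Blocks

The first lemma is the classical aggregation of equations by a positional number system [Kar72].

**Lemma 2.** *Consider a list of at least two linear equations with integer data in binary variables. Suppose that every variable has coefficient $1$ in the last equation containing it, and that the final equation has right-hand side $1$. Then one can compute in polynomial time an equivalent equation $g^\top x=h$ with integer data and $h\ge3$. Moreover, $g_j=1$ if $x_j$ occurs only in the first equation, and $g_j\ge3$ otherwise.*

*Proof.* Let $B-3$ be the sum of the absolute values of all data. Number the equations from $0$, multiply equation $i$ by $B^i$, and add. At a binary point every residual has absolute value less than $B$. Considering the first nonzero residual modulo $B$ shows that the weighted sum vanishes only if all residuals do. A variable that last occurs in equation $0$ gets coefficient $1$. One that last occurs in equation $i\ge1$ gets a coefficient of at least $B^i-(B-3)B^{i-1}\ge3$. The same estimate applies to $h$. ∎

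The next lemma imposes such an equation on a cover instance in a way that survives changes to all of its data.

**Lemma 3.** *Let $g$ and $h$ be positive and integral, and let $\mathcal S=\{x\in\{0,1\}^n:g^\top x=h\}$. Let $\lambda$ be an affine and $\gamma$ a linear function, both with integer coefficients, and let $R$ be a positive integer. One can compute in polynomial time a cover instance, with all data at least $20R$, that has the following property. If $\|(e,d,\beta)\|_\infty\le R$ and*
$$
\min\{\gamma(x)+e^\top x:\ x\in\mathcal S,\ \lambda(x)+d^\top x\ge\beta\} \tag{4}
$$
*is feasible, then (4) and the changed cover instance have the same optimal solutions.*

*Proof.* Put $M=\|\lambda\|+\|\gamma\|+20nR$ and
$$
\hat c_j=Mg_j+\gamma_j,\qquad \hat a_j=Mg_j+\lambda_j,\qquad \hat b=Mh-\lambda_0 .
$$
The changed constraint is
$$
M(g^\top x-h)+\big(\lambda(x)+d^\top x-\beta\big)\ge0,
$$
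and the second summand has absolute value less than $M$. So points with $g^\top x<h$ are infeasible, and on $\mathcal S$ the constraint is that of (4). The changed objective is $Mg^\top x+\gamma(x)+e^\top x$, where $\gamma(x)+e^\top x$ varies by less than $M$ over the cube. So every point with $g^\top x>h$ is worse than every point of $\mathcal S$. ∎

**The basic system.** Choose $z\in P$, a nonempty set $Y\subseteq\bar P$, and an integer $K\ge1$. For each *block* $\alpha=(y,j)\in Y\times\{1,\dots,K\}$, put $y^\alpha=y$ and introduce a *switch* $t_\alpha$ and a copy $v^\alpha$ of $v$. Add one more switch $t_*$, with an arbitrary pattern $y^*\in Y$. Let $\ell_C(u,v)$ be the number of true literals in clause $C$, which is an affine function. With binary slack variables $\psi$, impose
$$
x_i+\sum_{\text{all switches}}(z_i-y_i^\alpha)\,t_\alpha=z_i\qquad (i=1,\dots,k), \tag{5a}
$$
$$
t_\alpha+t_{\alpha'}+\psi_{\alpha\alpha'}=1\qquad(\text{pairs of switches with }y^\alpha\ne y^{\alpha'}), \tag{5b}
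$$
$$
\ell_C(u,v^\alpha)=t_\alpha+\psi_{\alpha C1}+\psi_{\alpha C2}+\psi_{\alpha C3}\qquad(\text{blocks }\alpha,\ \text{clauses }C). \tag{5c}
$$

Each reduction will add further equations that do not involve $x_1,\dots,x_k$. At the end, every variable $\chi$ other than $x_1,\dots,x_k$ receives a *complement* $\bar\chi$, and the equations $\chi+\bar\chi=1$ are listed last. Lemma 2 then applies. We write $x$ for the vector of all variables and $n$ for its length.

Let $t$ be the sum of the block switches. A solution is *idle* if $t=t_*=0$, *refuting* if $t=1$, and a *fallback* if $t_*=1$.

**Lemma 4.**

1. *In every solution at most one switch is on. Idle solutions have pattern $z$, and all other solutions have a pattern in $Y$.*
2. *For every $u$ there are an idle solution and a fallback. There is a refuting solution with this $u$ if and only if $u$ is not blocking.*
3. *Let $x$ be an idle solution whose $u$ is not blocking, let $y\in Y$, and let $d\in\mathbb R^n$. There is a refuting solution $x'$ with the same $u$ and with pattern $y$ such that*
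$$
\sum_{i>k}|d_i|\,|x_i-x'_i|\le\|d\|_1/K .
$$

*Proof.* By (5b), all switches that are on have the same pattern $y$. If there are $j$ of them, (5a) gives $x_{[k]}=z+j(y-z)$. Since $y\ne z$, this vector is binary only for $j\le1$. This proves part 1.

The equations (5c) of block $\alpha$ can always be satisfied by suitable slacks when $t_\alpha=0$. When $t_\alpha=1$, this is possible exactly if $\varphi(u,v^\alpha)$ holds. This proves part 2.

For part 3, take $v$ satisfying $\varphi(u,v)$. For a block $\alpha=(y,j)$, modify $x$ by setting the pattern to $y$, $t_\alpha=1$ and $v^\alpha=v$. Then adjust the slacks in the equations containing $t_\alpha$, and the affected complements. No equation in (5b) or (5c) contains two switches with the same pattern. Hence the $K$ choices of $j$ alter pairwise disjoint sets of coordinates outside $\{1,\dots,k\}$. One of these sets carries at most a $1/K$ share of $\|d\|_1$. ∎

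### 3.2 A Single Mutable Parameter

**Theorem 1.** *Fix $P$ and $\varepsilon\in(0,1)$. Consider cover instances in which the only mutable parameter is one weight, ranging over an interval. Then WCE-FEAS and SCE-FEAS are $\Sigma_2^p$-complete. Moreover, factor $2^{L^{1-\varepsilon}}$ is $\Sigma_2^p$-hard even if a strong CE is part of the input, where $L$ is the input length. The same holds if the only mutable parameter is the right-hand side.*

*Proof.* Take the basic system with $|Y|=K=1$. Add binary variables $\xi,o,\psi$ and the equations
$$
\xi=1,\qquad o+t+t_*+\psi=1 .
$$
Every solution of the basic system extends with $o=0$, and exactly the idle ones also extend with $o=1$. Let $W=2^s$, and let $G\ge W$ be an integer. Apply Lemmas 2 and 3 with $R=2G$ and
$$
\lambda=u+Gt_*+2Go,\qquad \gamma=2u-t+2Wt_*+4Wo .
$$
Let $|\tau|\le2G$. Lowering the weight of $\xi$ by $\tau$ and raising the right-hand side by $\tau$ both turn (4) into
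$$
\min\{\gamma(x):x\in\mathcal S,\ \lambda(x)\ge\tau\}.
$$
This problem is feasible, because we may take $o=1$. We need three ranges of $\tau$.

- Let $\tau<W$ and put $u_0=\max\{\tau,0\}$. An idle solution with $u=u_0$ and $o=0$ is feasible and has value $2u_0<2W$. Hence all optimal solutions have $t_*=o=0$ and $u=u_0$, and they have $t=1$ whenever this is possible. By Lemma 4, $\tau$ is a strong CE if $u_0$ is blocking, and it is not a weak CE otherwise.
- Let $W\le\tau\le G$. Feasibility requires $t_*=1$ or $o=1$. A fallback with $u=0$ has value $2W<4W$, so $\tau$ is not a weak CE.
- Let $\tau=2G$. Feasibility requires $o=1$, so $\tau$ is a strong CE.

Thus a blocking $u$ gives a strong CE of cost less than $W$. If there is no blocking $u$, every weak CE costs more than $G$. Using the interval $|\tau|\le G$ and Proposition 1, we obtain completeness.

For the approximation statement, use the interval $|\tau|\le2G$ and supply the CE $\tau=2G$. Choose $G$ with $\log_2(G/W)=|\varphi|^j$. Then $L\le|\varphi|^{j+j_0}$ for a constant $j_0$ that does not depend on $j$. Any fixed integer $j\ge j_0/\varepsilon$ gives $G/W\ge2^{L^{1-\varepsilon}}$. ∎

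**Remark 1.** The factor is essentially optimal. Returning the present parameters if they form a CE, and the supplied CE otherwise, achieves factor $2^L$ with an NP oracle. Also, a single mutable *objective* coefficient $c_j$ only gives a problem in $\mathrm P^{\mathrm{NP}}$. Indeed, the four optimal values for $x_j\in\{0,1\}$, inside and outside $\mathcal D$, determine which values of $c_j$ are CEs.

### 3.3 Unrestricted Parameter Changes

The preceding reduction breaks down when all weights are mutable, because the weights of $x_1,\dots,x_k$ can then be used to reward favored patterns directly. We now build instances in which this direct method is essentially the cheapest one unless a blocking assignment exists. A blocking assignment allows a cheaper change, spread over many items. The gap comes from encoding $u$ by a Chinese remainder code; see [GRS00]. The use of code-like objects to create gaps at the second level of the hierarchy goes back to Umans [Uma99].

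Let $N\ge2s$ and $T\ge1$, and let $\pi_1,\dots,\pi_N$ be the first $N$ primes. For $1\le j\le N$, introduce an $s$-bit number $u^{(j)}$ and binary *markers* $\mu_{jli}$, where $0\le l<\pi_j$ and $1\le i\le T$. Add to the basic system the equations
$$
\sum_l\mu_{jl1}=1,\qquad u=\pi_ju^{(j)}+\sum_l l\,\mu_{jl1},\qquad \mu_{jli}=\mu_{jl1}\quad(i\ge2).
$$
For each $u$ these equations have exactly one solution. Hence Lemma 4 still holds, and $x$ and $x'$ in its third part agree on the new variables.

Put $Q=NT$ and $Q'=Q-sT$. The set $\mathcal M(u)$ of markers equal to one has $Q$ elements. A nonzero integer of absolute value below $2^s$ has fewer than $s$ distinct prime divisors. Therefore
$$
|\mathcal M(u)\cap\mathcal M(u')|<sT=Q-Q'\qquad\text{for }u\ne u'. \tag{6}
$$

Let $R=2kKQ$, $G=2Q+(n+1)R$ and $\theta\in\{0,1\}$. Lemmas 2 and 3 give two cover instances:

- the *constraint instance*, with $\lambda=-\theta Q+Q't+Gt_*$ and $\gamma=G(t_*-t)$;
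- the *objective instance*, with $\lambda=0$ and $\gamma=-Q't+Gt_*$.

The first always has a strong CE in $\mathcal H^{Ab}$, obtained by adding a large multiple of $1-2\operatorname{dist}_z(x_{[k]})$ to the left-hand side of the constraint. The second always has one in $\mathcal H^c$, obtained by adding a large multiple of the linear part of $\operatorname{dist}_z(x_{[k]})$ to the objective.

**Lemma 5.**

1. *If a blocking assignment exists, the constraint instance has a strong CE that only changes $Q$ weights, each by $\pm1$. The objective instance then has a strong CE that only changes $Q$ objective coefficients, each by $-1$.*
2. *Let $(e,d,\beta)$ be a weak CE of the constraint instance with $\|(e,d,\beta)\|_\infty\le R$. Then there is an idle $x$ such that*
$$
d^\top x-\beta\ge\theta Q\qquad\text{and}\qquad d^\top x'-\beta<\theta Q-Q'\quad\text{for all refuting }x'. \tag{7}
$$
3. *Let $(e,0,0)$ be a weak CE of the objective instance with $\|e\|_\infty\le R$. Then there is an idle $x$ such that*
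$$
e^\top(x'-x)\ge Q'\qquad\text{for all refuting }x'. \tag{8}
$$

*Proof.* For part 1, let $u^\circ$ be blocking, and let $\omega(x)$ be the number of markers in $\mathcal M(u^\circ)$ that equal one in $x$. An idle solution with $u=u^\circ$ has $\omega=Q$. A refuting solution has $u\ne u^\circ$, so it has $\omega<Q-Q'$ by (6).

In the constraint instance with $\theta=1$, raise the weights of the markers in $\mathcal M(u^\circ)$ by one. For $\theta=0$, lower the weights of their complements by one instead. In both cases $d^\top x=\omega(x)-(1-\theta)Q$ on $\mathcal S$, so the constraint of (4) becomes
$$
\omega(x)-Q+Q't+Gt_*\ge0 .
$$
Idle solutions with $u=u^\circ$ are feasible and have value $0$. Refuting solutions are infeasible, and fallbacks have value $G>0$. Hence all optimal solutions are idle.

In the objective instance, lower the objective coefficients of the markers in $\mathcal M(u^\circ)$ by one. The objective of (4) becomes $-\omega(x)-Q't+Gt_*$. It equals $-Q$ at idle solutions with $u=u^\circ$, and it exceeds $-Q$ at every solution that is not idle.

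For part 2, every fallback is feasible for (4), since $G-Q>(n+1)R$. By Lemmas 3 and 4, problem (4) therefore has an idle optimal solution $x$. Its feasibility is the first inequality in (7). Since $G>nR$, every refuting $x'$ has a smaller objective value than $x$ and must be infeasible. This is the second inequality.

For part 3, all of $\mathcal S$ is feasible for (4). So (4) has an idle optimal solution $x$, and (8) follows from its optimality. ∎

We can now prove the lower bounds of the main result. The proof turns an arbitrary CE into a nearly feasible solution of (2) or (3).

**Theorem 2.** *Fix $P$ and $\varepsilon>0$. On cover instances with the $\ell_1$-distance, factor $\rho(P)-\varepsilon$ is $\Sigma_2^p$-hard for $\mathcal H^{Ab}$ and for $\mathcal H^{cAb}$. Factor $\rho_0(P)-\varepsilon$ is $\Sigma_2^p$-hard for $\mathcal H^c$.*

*Proof.* Choose $K\ge2$ so large that $\zeta=(2k+1)/K$ satisfies $2k\zeta<\varepsilon$. Take $Y=\bar P$, $T=1$ and $N=Ks$, so that $Q'=(1-1/K)Q$. The construction has polynomial size. If a blocking assignment exists, Lemma 5 gives a strong CE of cost $Q$.

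Suppose that no blocking assignment exists, and consider a weak CE of cost $\Delta$. If $\Delta>2kQ$, we are done by Lemma 1. So assume $\Delta\le2kQ\le R$.

For $\mathcal H^{Ab}$ and $\mathcal H^{cAb}$, use the constraint instance with a pair $(z,\theta)$ attaining $\rho(P)$. With $x$ as in (7), define
$$
f(y)=\sum_{i\le k}d_iy_i+\Big(\sum_{i>k}d_ix_i-\beta\Big).
$$
Then $\|f\|\le\Delta$ and $f(z)\ge\theta Q$. For $y\in\bar P$, take $x'$ from Lemma 4(3). By (7),
$$
f(y)\le d^\top x'-\beta+\frac{\Delta}{K}<\theta Q-Q'+\frac{2kQ}{K}=(\theta-1+\zeta)Q .
$$
The function $\operatorname{dist}_z$ vanishes at $z$ and is at least $1$ on $\bar P$. Hence $f/Q-\zeta\operatorname{dist}_z$ is feasible for (2). It follows that $\rho(P)\le\Delta/Q+2k\zeta$, and so $\Delta>(\rho(P)-\varepsilon)Q$.

For $\mathcal H^c$, use the objective instance with $z$ attaining $\rho_0(P)$. Take $x$ as in (8) and put $w=-(e_1,\dots,e_k)$. For $y\in\bar P$, apply Lemma 4(3) to the vector $e$. By (8),
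$$
w^\top(z-y)\ge e^\top(x'-x)-\frac\Delta K\ge(1-\zeta)Q .
$$
Since $(2z-\mathbf 1)^\top(z-y)=\operatorname{dist}_z(y)\ge1$, the vector $w/Q+\zeta(2z-\mathbf 1)$ is feasible for (3). Hence $\rho_0(P)\le\Delta/Q+k\zeta$, and so $\Delta>(\rho_0(P)-\varepsilon)Q$. ∎

Under the other $\ell_r$-norms, spreading a change over many items lowers its cost, and the gap becomes polynomial.

**Theorem 3.** *Fix $P$, $r\in(1,\infty]$ and $\varepsilon\in(0,1)$. On cover instances with the $\ell_r$-distance, factor $n^{1-1/r-\varepsilon}$ is $\Sigma_2^p$-hard for each of $\mathcal H^c$, $\mathcal H^{Ab}$ and $\mathcal H^{cAb}$.*

*Proof.* Use the objective instance for $\mathcal H^c$ and the constraint instance otherwise. Take any $z$ and $\theta$, with $|Y|=K=1$ and $N=2s$, so that $Q'=Q/2$. Let $n_1$ be the number of variables for $T=1$, and choose $T=\lfloor(2n_1^2)^{1/\varepsilon}\rfloor+1$. Then $T\le n\le n_1T\le n_1Q$.

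If a blocking assignment exists, Lemma 5 gives a strong CE of cost $Q^{1/r}$. Otherwise, we claim that every weak CE changes some entry by at least $Q/(2n_1)$. This is clear if some entry changes by more than $R$. If not, take $x$ from Lemma 5 and a refuting $x'$ with the same $u$. They agree on all markers and their complements, so they differ in at most $n_1$ coordinates. By (7) or (8), we have $d^\top(x-x')\ge Q/2$ or $e^\top(x'-x)\ge Q/2$, which proves the claim.

The ratio between the two cases is at least
$$
\frac{Q^{1-1/r}}{2n_1}\ge\frac{n^{1-1/r}}{2n_1^2}>n^{1-1/r-\varepsilon}. \qquad ∎
$$

We finally return to the setting of [EKBR25, Theorem 2], where the objective and the right-hand side are fixed. Here no constant factor is possible, even with unrestricted weights.

**Theorem 4.** *Let $\mathcal D=\{x:x_1=x_2=1\}$ and $\varepsilon\in(0,1)$. On cover instances with the $\ell_1$-distance, factor $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard for $\mathcal H^A$.*

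*Proof.* We modify the constraint instance with
$$
z=(1,1),\quad Y=\{(0,1)\},\quad \theta=1,\quad T=1,\quad N=2s .
$$
Here $Q'=Q/2$, and there are no equations (5b). List equation (5a) for $i=1$ first. Lemma 2 then gives $g_1=1$, $g_j\ge3$ for $j\ne1$, and $h\ge3$.

Add to the equation $g^\top x=h$ new variables $\nu_1,\dots,\nu_K$, each with coefficient $h-1$ and without complements. Since $2(h-1)>h$, this creates exactly $K$ new solutions. The $j$-th has $x_1=\nu_j=1$ and all other variables zero, so it is not favored. Add $(Q-1)\sum_j\nu_j$ to $\lambda$ and $-G\sum_j\nu_j$ to $\gamma$, where $n$ in the definition of $G$ now includes the new variables. The new solutions have $\lambda=-1$ and $\gamma=-G$. Now apply Lemma 3.

A strong CE always exists. Since $\hat b\ge n$, we may choose positive weights with sum $\hat b$, and then only the all-ones vector is feasible.

If a blocking assignment exists, the change in Lemma 5(1) leaves the new solutions infeasible. It therefore remains a strong CE of cost $Q$.

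Suppose that no blocking assignment exists, and let $(0,d,0)$ be a weak CE of cost $\Delta\le R$. As in Lemma 5(2), there is an idle optimal solution $x$ satisfying (7). The new solutions have a smaller value than $x$, so they are infeasible. By integrality, $d_1+d_{\nu_j}\le0$ for every $j$, and hence $d_1\le\Delta/K$. With $x'$ from Lemma 4(3), inequality (7) yields
$$
\frac Q2<d^\top(x-x')\le d_1+\frac\Delta K\le\frac{2\Delta}K .
$$
Thus $\Delta>KQ/4$. This also holds when $\Delta>R$.

Let $n_1$ be the number of variables for $K=1$, so that $K\le n\le n_1K$. The choice $K=\lceil(4n_1)^{1/\varepsilon}\rceil$ gives $K/4\ge n/(4n_1)\ge n^{1-\varepsilon}$. ∎

**Remark 2.** The cheap CEs in Theorems 2–4 change only weights, or only objective coefficients, and each by at most one. The gaps therefore persist in every smaller space that allows these changes. This includes the box in which every weight may change by $5\%$, as used in the experiments of [EKBR25]. Since $Q/(2n_1)>1$ in the proof of Theorem 3, it also follows that WCE-FEAS and SCE-FEAS are $\Sigma_2^p$-complete, for every $P$, on the box $\{\hat c\}\times(\hat a+\{-1,0,1\}^n)\times\{\hat b\}$.

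## 4 Algorithms

We now match Theorems 2 and 3. In this section $\mathcal X$ is arbitrary, the data may have any sign, and the number $m$ of mutable rows is any constant. The space $\mathcal H$ is one of $\mathcal H^c$, $\mathcal H^{Ab}$ and $\mathcal H^{cAb}$. Put $\eta=0$ for weak CEs and $\eta=1$ for strong CEs.

For $p,q\in\mathbb Z_{\ge0}^m$, we relax the constraints for the favored solutions and tighten them for the others:
$$
\begin{aligned}
V^+(p)&=\min\{\hat c^\top x:\ x\in\mathcal X\cap\mathcal D,\ \hat Ax\ge\hat b-p\},\\
V^-(q)&=\min\{\hat c^\top x:\ x\in\mathcal X\setminus\mathcal D,\ \hat Ax\ge\hat b+q\},
\end{aligned}
$$
with $\min\emptyset=\infty$. For $\sigma\in\mathbb Z_{\ge0}$, call the triple $(p,q,\sigma)$ *admissible* if
$$
V^+(p)<\infty\qquad\text{and}\qquad V^+(p)+\eta\le V^-(q)+\sigma. \tag{9}
$$
For $\mathcal H^c$ we also require $p=q=0$, and for $\mathcal H^{Ab}$ we require $\sigma=0$. The *size* of the triple is $\|p\|_1+\|q\|_1+\sigma$. Increasing an entry preserves (9).

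**Lemma 6.** *If there is a CE of cost $\Delta$, then there is an admissible triple of size $\Delta$.*

*Proof.* Let $(e,d,\beta)$ be the CE, and let $x\in\mathcal D$ be optimal after the change. In the list $d_{i1},\dots,d_{in},-\beta_i$, let $p_i$ be the sum of the positive entries and $-q_i$ the sum of the negative entries. Put $\sigma=\|e\|_1$. This triple has size $\Delta$ and the required zero entries. For every binary $x'$ we have
$$
-q\le dx'-\beta\le p .
$$
Hence $\hat Ax\ge\hat b-p$, and so $V^+(p)\le\hat c^\top x$. Moreover, every $x'$ that is feasible in the definition of $V^-(q)$ is feasible after the change. For such $x'$, the definition of a CE and integrality give $(\hat c+e)^\top(x'-x)\ge\eta$. Thus $\hat c^\top x'+\sigma\ge\hat c^\top x+\eta$, which proves (9). ∎

For the converse, fix rational optimal solutions $f^{z,\theta}$ of (2) and $w^z$ of (3). Let $\Lambda$ be a common denominator of their coefficients. These objects depend only on $P$.

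**Lemma 7.** *Let $(p,q,\sigma)$ be admissible with all entries divisible by $\Lambda$. Let $z$ be the pattern of a minimizer $x^*$ for $V^+(p)$. Replace the objective of (1) by $\hat c^\top x-\sigma(w^z)^\top x_{[k]}$, and replace row $i$ by*
$$
\hat A_ix+p_if^{z,1}(x_{[k]})+q_if^{z,0}(x_{[k]})\ge\hat b_i ,
$$
*with constant terms moved to the right-hand side. The result is a CE of cost at most*
$$
\rho(P)\big(\|p\|_1+\|q\|_1\big)+\rho_0(P)\,\sigma .
$$

*Proof.* The new data are integral and belong to $\mathcal H$. The cost bound follows from the triangle inequality.

By (2), the term added to row $i$ is at least $p_i$ at pattern $z$, and at most $-q_i$ at every pattern in $\bar P$. So $x^*$ is feasible after the change, and every feasible $x'\notin\mathcal D$ satisfies $\hat Ax'\ge\hat b+q$. By (3) and (9), the new objective $c$ satisfies
$$
c^\top(x'-x^*)=\hat c^\top(x'-x^*)+\sigma(w^z)^\top(z-x'_{[k]})\ge V^-(q)-V^+(p)+\sigma\ge\eta
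$$
for every such $x'$. Hence some optimal solution is favored, and all of them are if $\eta=1$. ∎

It remains to find an admissible triple of nearly minimum size. Fix a rational $\varepsilon>0$ and put $\varepsilon'=\varepsilon/(4k)$. Let $U$ be one plus the sum of the absolute values of all entries of $\hat c$, $\hat A$ and $\hat b$. Define the grid
$$
\Gamma=\{0\}\cup\big\{\Lambda\lceil(1+\varepsilon')^j\rceil:\ 0\le j\le\lceil\log_{1+\varepsilon'}U\rceil\big\}.
$$

**Algorithm 1** (approximately optimal weak or strong CE).

1. Test all changes in $\mathcal H$ of cost at most $(2m+1)\Lambda/\varepsilon'$. If any of them is a CE, return a cheapest one.
2. Compute $V^+(p)$ and $V^-(q)$ for all $p,q\in\Gamma^m$.
3. Among the admissible triples with all entries in $\Gamma$, choose one of minimum size. If there is none, report that no CE exists.
4. Return the CE that Lemma 7 constructs from this triple.

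**Theorem 5.** *For fixed $P$, $m$ and $\varepsilon$, Algorithm 1 runs in polynomial time with an NP oracle and returns a CE whenever one exists. Under the $\ell_1$-distance it achieves factor $\rho(P)+\varepsilon$ for $\mathcal H^{Ab}$ and $\mathcal H^{cAb}$, and factor $\rho_0(P)+\varepsilon$ for $\mathcal H^c$. Under the $\ell_r$-distance it achieves factor $O(n^{1-1/r})$ for all three spaces.*

*Proof.* Step 1 considers polynomially many changes, because their cost is bounded by a constant. Each is tested by optimizing inside and outside $\mathcal D$. We also have $|\Gamma|=O(1+\log U)$. All optimal values and minimizers can be found in polynomial time with an NP oracle. This proves the running time.

Suppose that a CE exists, and let $\Delta^*$ be the optimal $\ell_1$-cost. If Step 1 returns a CE, that CE is optimal. Otherwise $(2m+1)\Lambda<\varepsilon'\Delta^*$.

By Lemma 6 there is an admissible triple of size $\Delta^*$. Reducing to $U$ every entry that exceeds $U$ preserves admissibility. Indeed, $p_i=U$ makes row $i$ redundant, $q_i=U$ makes it unsatisfiable, and $U$ exceeds the difference between any two objective values.

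For every integer $l$ with $1\le l\le U$, the grid meets the interval $[l,(1+\varepsilon')l+\Lambda]$. To see this, take the least $j\ge0$ with $\Lambda(1+\varepsilon')^j\ge l$. Rounding the nonzero entries of the triple up to the grid therefore gives an admissible triple of size at most
$$
(1+\varepsilon')\Delta^*+(2m+1)\Lambda\le(1+2\varepsilon')\Delta^* .
$$
The $\ell_1$-guarantees now follow from Lemma 7, because $\rho_0(P)\le\rho(P)\le2k$ and $4k\varepsilon'=\varepsilon$.

Finally, a change $\delta$ has $n'=(m+1)n+m$ entries, and $\|\delta\|_r\le\|\delta\|_1\le(n')^{1-1/r}\|\delta\|_r$. Apply the first inequality to the output and the second to an $\ell_r$-optimal CE. This gives factor $(\rho(P)+\varepsilon)(n')^{1-1/r}$. ∎

Theorems 2 and 5 together give the main result.

**Corollary 1.** *Assume $\mathrm P^{\mathrm{NP}}\ne\Sigma_2^p$, and fix $P$ and $m\ge1$. For both weak and strong CEs under the $\ell_1$-distance, the infimum of the factors achievable in polynomial time with an NP oracle is exactly $\rho(P)$ for $\mathcal H^{Ab}$ and $\mathcal H^{cAb}$, and exactly $\rho_0(P)$ for $\mathcal H^c$. This holds for cover instances and for general binary programs with at most $m$ mutable rows.*

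**Remark 3.** For $m=1$, Step 2 solves only $O(1+\log U)$ variants of the present problem. Step 4 changes only the right-hand side and the coefficients of $x_1,\dots,x_k$. The guarantee remains valid in any bounded subset of $\mathcal H$ that contains the output, since shrinking $\mathcal H$ cannot lower the optimal cost. Theorems 1 and 4 show that some such assumption on $\mathcal H$ is needed.

## 5 Conclusion

The $\Sigma_2^p$-completeness proved in [EKBR25] already holds with one mutable number and a question about one item. When the changes are unrestricted, CEs are easy to produce, but the cheapest one remains hard to approximate. In that case the best factor available from polynomially many solver calls depends only on the favored patterns and is given by (2) and (3).

Several questions remain open. We have not decided whether the factors $\rho(P)$ and $\rho_0(P)$ themselves are always attainable. For a fixed right-hand side, Theorem 4 treats one favored space, and a classification of all $P$ is missing. Our algorithm also uses that the variables are binary and that the number of mutable rows is constant, and the thresholds may differ without these assumptions.
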